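# Universality of physical neural networks with non-identical, non-smooth nonlinearities

Claude

*Autonomous unpublished manuscript*

**Physical neural networks can gain expressive power by encoding many copies of their input in a physical system. In hardware, no two copies respond alike, and effects such as clipping make the responses non-smooth. Existing universality theorems for these networks require the copies to be either identical or analytic. Here we remove both requirements. For copies that are Hölder continuous with a common exponent, we give a necessary and sufficient criterion for universality that survives the loss of any finite number of copies. We then determine exactly how much regularity is needed. For $d$-dimensional inputs, non-degenerate copies with Hölder exponents $h_1\ge h_2\ge\cdots$ are always universal if and only if the sequence $j\,h_j^{d+1}$ is unbounded. In particular, continuity, which suffices for identical copies, does not suffice for different ones. As an application, a recently proposed free-space optical network remains universal when every modulator pixel has its own non-constant Lipschitz response.**

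A physical neural network (PNN) lets a physical system carry out part of a learning task. A linear optical system can do so nonlinearly if the data are written onto its tunable parameters [1,2]. Savinson, Norris, Mishra and Lanthaler [3] modeled such devices as sums over copies of the input, each rescaled element-wise and passed through a multivariate encoding function $\sigma$. They proved that a smooth $\sigma$ gives a universal network exactly when none of its partial derivatives vanishes identically. They also showed that this *non-degeneracy* is sufficient when the copies have different analytic encoding functions.

For identical copies, smoothness is known to be unnecessary. Pinkus [4] showed that closed spaces of continuous functions that are invariant under translations and coordinate-wise dilations are spanned by monomials. This gives the same criterion for every continuous $\sigma$, in parallel with the classical theorem for artificial networks [5]. Approximation rates for a fixed multivariate activation have also been studied [6,7].

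Variation between units is, however, a basic feature of analog hardware [8], and neither argument covers copies that are both different and non-smooth. The proof for continuous $\sigma$ smooths it by averaging many of its translates, which is impossible if $\sigma$ is available only once. The proof for different copies uses Taylor expansions of every order.

Here we treat this remaining case. The resulting criterion contains both general theorems of ref. 3, and its regularity assumption is optimal on the Hölder scale.

## Universality theorem

We consider systems of the form

$$
\mathbf f(x)=\sum_{j=1}^r \mathbf c_j\,\sigma_j(a_j\circ x+b_j). \tag{1}
$$

Here $x\in\mathbb R^d$, the symbol $\circ$ denotes the element-wise product, and $a_j,b_j\in\mathbb R^d$ and $\mathbf c_j\in\mathbb R^m$ are trainable. The functions $\sigma_1,\sigma_2,\dots$ are fixed by the hardware, and each is used once. We call the system *robustly universal* if it is universal as $r\to\infty$ and stays so after any finite set of copies is discarded. For identical copies this is ordinary universality.

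Suppose that all $\sigma_j$ are locally Hölder continuous with some common exponent. Their Hölder constants may be arbitrary. In Supplementary Section S1 we prove that the system is robustly universal if and only if

$$
\text{for every }\alpha\in\mathbb N_0^d,\qquad \partial^\alpha\sigma_j\not\equiv0\quad\text{for infinitely many } j, \tag{2}
$$

with derivatives taken in the sense of distributions. Thus every coupling order must be supplied infinitely often, but no single copy has to supply them all.

## Regularity threshold

Now let $\sigma_j$ have its own Hölder exponent $h_j$. In Section S2 we prove that non-degeneracy of all copies guarantees universality if and only if

$$
\sup_{0<h\le1}\ h^{d+1}\,\#\{j:h_j\ge h\}=\infty . \tag{3}
$$

For example, $h_j=j^{-s}$ is sufficient precisely when $s<1/(d+1)$.

The exponent has a simple interpretation. At a well-chosen magnification, a copy with exponent $h$ gives a useful signal of size one, together with noise of variance at most about $h^{-d}$. This noise takes about $e^{1/h}$ effectively independent values across the domain. Averaging $n$ randomly shifted copies therefore leaves a worst-case error of order $(nh^{d+1})^{-1/2}$. Our converse shows that, for suitable encoding functions, no choice of parameters overcomes this threshold.

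## Free-space implementation

In the optical system of ref. 3, a spatial light modulator converts each rescaled input component into a phase, and this conversion is assumed to be exact. Suppose instead that each pixel has its own response curve, possibly with saturation or dead zones. Section S3 shows that, for almost all scattering matrices, the system remains universal whenever these curves are locally Lipschitz and non-constant. They need not be close to one another or to the ideal response.

## Conclusion

Universality of multivariate PNNs requires neither identical nor smooth copies. It holds under criterion (2), and condition (3) gives the exact limit on how quickly the regularity of the copies may deteriorate. These are density results. They do not bound the number of copies or the size of the weights needed for a given accuracy.

---

# Supplementary information

## S1. Universality with non-identical copies

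### S1.1. Setting

A function $\sigma:\mathbb R^d\to\mathbb R$ is *$h$-Hölder*, for $0<h\le 1$, if on each bounded set $|\sigma(x)-\sigma(y)|\le C|x-y|^h$ for some $C$. It is *non-degenerate* if $\partial^\alpha\sigma\not\equiv0$ for all $\alpha\in\mathbb N_0^d$.

By mollification, a continuous $f$ on a box satisfies $\partial^\alpha f\equiv0$ in the interior if and only if all its mixed finite differences $\Delta_t^\alpha f$, with steps $t=(t_1,\dots,t_d)$, vanish. This property is therefore preserved by uniform limits and by substitutions $x\mapsto a\circ x+b$.

Universality means that the functions (1), with $r$ arbitrary, are dense in $C(\Omega;\mathbb R^m)$, where $\Omega$ is compact with non-empty interior. It suffices to treat $\Omega=Q:=[0,1]^d$ and $m=1$. Indeed, $\Omega$ contains a cube and lies in a cube, continuous functions extend by Tietze's theorem, and a robustly universal system can assign disjoint sets of copies to the $m$ outputs.

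We write $\|\cdot\|$ for the supremum norm on $Q$ and $\langle\cdot,\cdot\rangle$ for the $L^2(Q)$ product. Let $\mathcal N_r\subset C(Q)$ be the set of networks that use only copies $j\ge r$. In general it is not a linear space. Put

$$
L=\bigcap_{r\ge1}\overline{\mathcal N_r}.
$$

Robust universality is the statement $L=C(Q)$.

### S1.2. The universality theorem

Let $\sigma_j$ be $h_j$-Hölder. We call a multi-index $\alpha$ *abundant* if

$$
\sup_{0<h\le 1}h^{d+1}\,\#\{j:\ h_j\ge h,\ \partial^\alpha\sigma_j\not\equiv0\}=\infty .
$$

**Theorem T1.**

*(a) The set $L$ is a closed linear space that contains $x^\alpha$ for every abundant $\alpha$. In particular, if every $\alpha$ is abundant, the system is robustly universal.*

*(b) If $\inf_jh_j>0$, then*

$$
L=\overline{\operatorname{span}}\,\{x^\alpha:\ \partial^\alpha\sigma_j\not\equiv0\text{ for infinitely many }j\},
$$

*and the system is robustly universal if and only if (2) holds.*

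**Remark R1.** The necessity of (2) requires robustness. A single smooth $\sigma_1$ can agree, on disjoint cubes, with translates of all polynomials with rational coefficients (compare ref. 9). That one copy is then universal by itself.

**Remark R2.** The proof also applies to complex-valued $\sigma_j$ with complex weights. It applies as well when $\sigma_j$ is defined only on an open box $U_j$ and we require $a_j\circ\Omega+b_j\subset U_j$.

### S1.3. Proof of the universality theorem

We first describe $L$. The following is a local version of Pinkus's theorem [4], proved with the differentiation argument also used in refs. 3 and 5.

**Lemma L1.** *The set $L$ is a closed linear space, and $\mathcal N_r+L\subset\overline{\mathcal N_r}$. It is invariant under substitutions $x\mapsto a\circ x+b$ that map $Q$ into $Q$. The set $\Lambda=\{\alpha:x^\alpha\in L\}$ is closed under decreasing entries, and*

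$$
L=\overline{\operatorname{span}}\{x^\alpha:\alpha\in\Lambda\}=\{f\in C(Q):\partial^\alpha f\equiv0\ \text{ for all }\alpha\notin\Lambda\}.
$$

*Proof.* A network uses finitely many copies, and an element of $L$ can be approximated using only later ones. This gives $\mathcal N_r+L\subset\overline{\mathcal N_r}$ and hence $L+L\subset L$. Scalar multiples and the stated substitutions preserve each $\overline{\mathcal N_r}$.

Let $f\in L$ with $\partial^\alpha f\not\equiv0$. Choose a mollification $f_\epsilon$ of radius $\epsilon$ and a point $b\in Q$, at distance more than $\epsilon$ from $\partial Q$, with $\partial^\alpha f_\epsilon(b)\ne0$. For small $a$, the function $f_\epsilon(a\circ x+b)$ is an average of elements of $L$ and so lies in $L$. Differentiating in $a$ at $a=0$ gives $x^\alpha\partial^\alpha f_\epsilon(b)\in L$. Thus $\alpha\in\Lambda$. Applied to monomials, this also shows that $\Lambda$ is closed under decreasing entries.

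Finally, every $f\in C(Q)$ is the uniform limit of its Bernstein polynomials,

$$
\sum_{\beta\in\{0,\dots,n\}^d}\binom n{\beta_1}\cdots\binom n{\beta_d}\,\Delta^\beta_{(1/n,\dots,1/n)}f(0)\,x^\beta . \tag{S1}
$$

These contain $x^\beta$ only if $\partial^\beta f\not\equiv0$. Both equalities follow. ∎

Next we recall Alpert's piecewise polynomial wavelets [10]. Fix $q\ge1$, and let $\psi_0,\dots,\psi_{q-1}$ be the orthonormal Legendre polynomials on $[0,1]$. Complete them by $\psi_q,\dots,\psi_{2q-1}$ to an orthonormal basis of the functions that are polynomials of degree less than $q$ on each half of $[0,1]$. Then $\psi_n$ is orthogonal to all polynomials of degree less than $\min(n,q)$. Set $\psi_\gamma(x)=\prod_i\psi_{\gamma_i}(x_i)$.

For a box $R\subset Q$, let $T_R:Q\to R$ be the coordinate-wise increasing affine bijection, and put $g^R(x)=g(T_Rx)$. A box is *dyadic* if it is a product of dyadic intervals, possibly of different lengths. For $k\in\mathbb N_0^d$ define

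$$
D_kg(x)=\sum_{R,\gamma}\langle g^R,\psi_\gamma\rangle\,\psi_\gamma(T_R^{-1}x)\,\mathbf 1_R(x). \tag{S2}
$$

Here $R$ runs over the dyadic boxes with sides $2^{-\max(k_i-1,0)}$, and $\gamma$ runs over the indices with $\gamma_i\ge q$ exactly when $k_i\ge1$. The $D_k$ are mutually orthogonal projections that sum to the identity on $L^2(Q)$. On each dyadic cell with sides $2^{-k_i}$, the function $D_kg$ is a polynomial of degree less than $q$ in each variable. Its gradient there is at most $C2^{|k|}\|D_kg\|$, where $|k|=\sum_ik_i$.

We also need a standard consequence of Bernstein's inequality.

**Proposition P1** (ref. 11, Lemmas 2.2.9 and 2.2.10). *Suppose each of $X_1,\dots,X_N$ is an average of $n$ independent centered random variables that are bounded by $M$ and have variance at most $v$. Then, with an absolute constant $C$,*

$$
\mathbb E\max_i|X_i|\le C\Big(\sqrt{v\log(2N)/n}+M\log(2N)/n\Big).
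$$

The next lemma replaces mollification. It samples parameters at random, as in the Maurey–Barron method [12], but takes only one sample from each function.

**Lemma L2.** *Given $d,q,C_0$, there are $\delta\in(0,\tfrac12)$, a constant $C$ and a compact set $\mathcal K\subset C(Q)$ with the following property. Let $0<\theta\le1$, and let $w_1,\dots,w_n\in C(Q)$ satisfy*

$$
\|D_kw_j\|\le C_02^{-\theta|k|}\ \text{ for all }k,\qquad \langle w_j,\psi_\gamma\rangle=1,
$$

*with a common $\gamma$. Then there are $u_j\in[0,\delta]^d$ and $\bar w\in\mathcal K$ with $|\langle\bar w,\psi_\gamma\rangle|\ge\frac12$ such that*

$$
\Big\|\frac1n\sum_{j=1}^nw_j\big((1-\delta)\,\cdot+u_j\big)-\bar w\Big\|\le C(\sqrt\varepsilon+\varepsilon),\qquad \varepsilon=\frac1{n\theta^{d+1}} .
$$

*Proof.* Take the $u_j$ independent and uniform on $[0,\delta]^d$. Let $W$ be the average in the statement, and put $\bar w=\mathbb EW$. Write $w$ for any of the $w_j$. No constant below depends on $\theta$ or $n$.

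*The mean.* Consider products $\chi(x)=\prod_i\chi_i(x_i)$ whose factors are bounded by $2\max_l\|\psi_l\|$ and are piecewise polynomials of degree less than $q$ with at most three breakpoints. In each variable, at most three dyadic intervals of a given length contribute to (S2). Hence $\|D_k\chi\|_{L^1}\le C2^{-|k|}$. For two such products,

$$
|\langle w,\chi-\chi'\rangle|\le C\sum_k\min\big(2^{-|k|},\|\chi-\chi'\|_{L^1}\big)\le C\|\chi-\chi'\|_{L^1}^{1/2}. \tag{S3}
$$

A change of variables gives $\langle w((1-\delta)\cdot+u),\psi_\gamma\rangle=\langle w,\chi\rangle$, where $\chi$ is such a product and $\|\chi-\psi_\gamma\|_{L^1}\le C\delta$. By (S3) we can fix $\delta$ so that $|\langle\bar w,\psi_\gamma\rangle-1|\le\frac12$. Moreover,

$$
\mathbb E\,w((1-\delta)x+u)=\delta^{-d}\langle w,\mathbf 1_{(1-\delta)x+[0,\delta]^d}\rangle .
$$

So (S3) bounds both $\|\bar w\|$ and the $\frac12$-Hölder constant of $\bar w$. The Arzelà–Ascoli theorem provides $\mathcal K$.

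*The increments.* Summation and orthogonality give $\|w\|\le C\theta^{-d}$ and $\|w\|_{L^2}^2\le C\theta^{-d}$. We claim that, for $l\in\mathbb N_0$ and $|z|_\infty\le2^{-l}$,

$$
\|w(\cdot+z)-w\|\le C\theta^{-d}2^{-\theta l/2},\qquad \|w(\cdot+z)-w\|_{L^2}^2\le C\theta^{-d}2^{-\theta l/4}, \tag{S4}
$$

with both norms taken on $Q\cap(Q-z)$.

On an open dyadic cube of side $2^{-l}$, the oscillation of $D_kw$ is at most

$$
C2^{-\theta|k|}\min(1,2^{|k|-l})\le C2^{-\theta(|k|+l)/2}.
$$

We sum over $k$ and use the continuity of $w$ to pass to closed cubes. Since $x$ and $x+z$ lie in closed cubes that meet, the first bound follows.

For the second bound, the terms with $|k|>l/2$ have total squared $L^2$ norm at most $C\theta^{-d}2^{-\theta l/2}$. If $|k|\le l/2$, then $x$ and $x+z$ lie in the same cell of $D_kw$ outside a set of measure $C2^{-l/2}$. The increment of $D_kw$ therefore has $L^2$ norm at most $C2^{-l/4}$. These terms contribute at most $C(l+1)^d2^{-l/4}\le C2^{-l/8}$ to the norm, which proves (S4).

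*The fluctuation.* Put $X=W-\bar w$ and $l_s=s\lceil1/\theta\rceil$. Let $x^{(s)}$ be $x$ rounded down to the grid of mesh $2^{-l_s}$. By continuity,

$$
X(x)=X(x^{(0)})+\sum_{s\ge0}\big[X(x^{(s+1)})-X(x^{(s)})\big].
$$

As $x$ varies, the $s$th bracket runs through at most $e^{C(s+1)/\theta}$ random variables. The density of $u_j$ is bounded, so by (S4) Proposition P1 applies with $M=C\theta^{-d}2^{-s/2}$ and $v=C\theta^{-d}2^{-s/4}$. The term $X(x^{(0)})$ obeys the bounds for $s=0$. Therefore

$$
\mathbb E\|X\|\le C\sum_{s\ge0}(s+1)2^{-s/8}(\sqrt\varepsilon+\varepsilon),
$$

and some choice of the $u_j$ satisfies the claim. ∎

*Proof of Theorem T1.* By Lemma L1 and the Weierstrass theorem, part (a) follows once every abundant index is shown to lie in $\Lambda$. Suppose otherwise, and choose an abundant $\alpha\notin\Lambda$ with as few non-zero entries as possible. We have $\alpha\neq0$, because any non-zero copy produces all constants when $a_j=0$.

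After permuting coordinates, $\alpha_i>0$ exactly for $i\le d'$. From now on we work with functions of $x_1,\dots,x_{d'}$ on $Q'=[0,1]^{d'}$, and with multi-indices in $\mathbb N_0^{d'}$ padded by zeros.

*Step 1: a projection that removes $L$.* The complement of $\Lambda$ has finitely many minimal elements (Dickson's lemma). Choose $q\ge1$ at least as large as all their entries. Then $\gamma\in\Lambda$ if and only if $\gamma\wedge q\in\Lambda$, where $\gamma\wedge q$ has entries $\min(\gamma_i,q)$. Put

$$
\mathcal G=\{0,\dots,2q-1\}^{d'}\setminus\Lambda .
$$

If $\partial^{\gamma\wedge q}f\equiv0$, each monomial in (S1) has $\beta_i<\min(\gamma_i,q)$ for some $i$. Hence

$$
\partial^{\gamma\wedge q}f\equiv0\quad\Longrightarrow\quad\langle f,\psi_\gamma\rangle=0. \tag{S5}
$$

In particular, $\psi_\gamma$ is orthogonal to $L$ for $\gamma\in\mathcal G$.

Let $\Pi g$ be the sum, over all $k$, of the terms of (S2) with $\gamma\in\mathcal G$. In one variable, let $\pi_n$ be the projection onto $\psi_n$ for $n<q$, and let $\pi_q=I-\sum_{n<q}\pi_n$. Then

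$$
I-\Pi=\sum_{\gamma\in\{0,\dots,q\}^{d'}\cap\Lambda}\pi_{\gamma_1}\otimes\dots\otimes\pi_{\gamma_{d'}} .
$$

Each summand is bounded on $C(Q')$. It maps polynomials into the span of the $x^\beta$ with $\beta\wedge q\le\gamma$, and these $\beta$ belong to $\Lambda$. So for every continuous $g$, the function $\Pi g$ is continuous and

$$
g-\Pi g\in L. \tag{S6}
$$

*Step 2: choice of copies.* Suppose $\gamma\in\mathcal G$ has a zero among its $d'$ entries. By the choice of $\alpha$, the index $\gamma\wedge q$ is not abundant. Thus at most $Ch^{-d-1}$ copies with $h_j\ge h$ have $\partial^{\gamma\wedge q}\sigma_j\not\equiv0$ for some such $\gamma$. We discard them.

Since $\alpha$ is abundant, for every $p\in\mathbb N$ we can still find $h=h^{(p)}\in(0,1]$ and a finite set $J_p$ of indices $j\ge p$, with $|J_p|\,h^{d+1}\ge p$, such that each $j\in J_p$ satisfies

- $h_j\ge h$ and $\partial^\alpha\sigma_j\not\equiv0$;
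- $\partial^{\gamma\wedge q}\sigma_j\equiv0$ for all $\gamma\in\mathcal G$ with a zero entry.

For $j\in J_p$, choose a non-zero finite difference of $\sigma_j$ of order $\alpha$. Its nodes share their last $d-d'$ coordinates. Freeze those coordinates, and rescale a box containing the nodes to $Q'$. This gives a function $s_j(x)=\sigma_j(a\circ x+b)$ on $Q'$ with $\partial^\alpha s_j\not\equiv0$. Hence $s_j\notin L$, and $\Pi s_j\neq0$ by (S6).

*Step 3: magnification.* For dyadic $R\subset Q'$, put

$$
S_j(R)=\max_{\gamma\in\mathcal G}|\langle s_j^R,\psi_\gamma\rangle| .
$$

Indices $\gamma$ with a zero entry contribute nothing, by (S5). For the others, $\psi_\gamma$ has mean zero in each variable. Hölder continuity along the shortest side of $R$ then gives $S_j(R)\le C_j|R|^\theta$, where $\theta=h/d'$ and $|R|$ is the volume.

Thus $\sup_RS_j(R)/|R|^\theta$ is finite, and it is positive because $\Pi s_j\ne0$. As in standard blow-up arguments, choose a box $R_j$ attaining at least half of this supremum. Let $\gamma_j$ attain the maximum in $S_j(R_j)$, and set

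$$
g_j=s_j^{R_j}\big/\langle s_j^{R_j},\psi_{\gamma_j}\rangle,\qquad w_j=\Pi g_j .
$$

For dyadic $R$, the box $T_{R_j}R$ is dyadic with volume $|R_j||R|$. Hence $|\langle g_j^R,\psi_\gamma\rangle|\le2|R|^\theta$ for all $\gamma\in\mathcal G$. It follows that

$$
\|D_kw_j\|\le C_02^{-\theta|k|},\qquad\langle w_j,\psi_{\gamma_j}\rangle=1,
$$

where $C_0$ depends only on $d'$ and $q$, and not on the Hölder constant of $\sigma_j$.

*Step 4: averaging.* Keeping a fraction of at least $(2q)^{-d}$ of each $J_p$, and passing to a subsequence in $p$, we may assume that all $\gamma_j$ equal one $\gamma\in\mathcal G$. Apply Lemma L2 in dimension $d'$ to $(w_j)_{j\in J_p}$, and call the resulting average $W_p$. Here $\varepsilon\le C/p$. By compactness of $\mathcal K$, a subsequence of $(W_p)$ converges uniformly to some $f$ with $|\langle f,\psi_\gamma\rangle|\ge\frac12$.

On the other hand, by (S6) and Lemma L1, $W_p$ differs by an element of $L$ from

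$$
\frac1{|J_p|}\sum_{j\in J_p}g_j\big((1-\delta)x+u_j\big)\in\mathcal N_p .
$$

So $W_p\in\overline{\mathcal N_p}$, and therefore $f\in L$. This contradicts the orthogonality of $\psi_\gamma$ to $L$ and proves (a).

For (b), suppose $\inf_jh_j>0$. Then $\alpha$ is abundant exactly when $\partial^\alpha\sigma_j\not\equiv0$ for infinitely many $j$. For any other $\alpha$, the derivative $\partial^\alpha$ annihilates $\overline{\mathcal N_r}$ for large $r$, so $\alpha\notin\Lambda$. Lemma L1 and (a) complete the proof. ∎

## S2. Sharpness of the regularity threshold

### S2.1. The threshold theorem

**Theorem T2.** *For a sequence $(h_j)$ in $(0,1]$, the following are equivalent.*

*(i) Condition (3) holds.*

*(ii) Every sequence of non-degenerate $h_j$-Hölder functions $\sigma_j$ is robustly universal.*

*(iii) Every such sequence is universal.*

Theorem T1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial. It remains to construct a non-universal system when (3) fails. We use Weierstrass-type series with slowly varying random signs, together with three known results.

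**Proposition P2** (McDiarmid [13]). *Let $X$ be a function of $n$ independent random variables that changes by at most $c$ when one of them is changed. Then $\mathbb P(|X-\mathbb EX|>\tau)\le2\exp(-2\tau^2/(nc^2))$.*

**Proposition P3** (Rudin–Shapiro [14]). *If $n$ is a power of two, there are signs $\zeta_0,\dots,\zeta_{n-1}$ with $|\sum_l\zeta_lz^l|\le\sqrt{2n}$ for all $|z|=1$.*

**Proposition P4** (Borwein–Erdélyi [15]). *If $g(t)=c_0+\sum_{l=1}^nc_le^{\lambda_lt}$ has real coefficients and exponents, then for $a<t<b$,*

$$
|g'(t)|\le\frac{2n-1}{\min(t-a,b-t)}\,\max_{[a,b]}|g| .
$$

### S2.2. Construction of the encoding functions

Let $\phi_0(x)=\prod_i\sin(2\pi x_i)$. For $K\in\mathbb N$, a *block of level $K$* is a function

$$
\phi(x)=\xi(x_1/B)\,\phi_0(x),\qquad \xi(t)=\epsilon_{\lfloor t\rfloor}|\sin\pi t|,\qquad B=2^{2K},
$$

where $(\epsilon_l)_{l\in\mathbb Z}$ is a sequence of signs with period $2^K$. A block has period $2^{3K}$ in each variable, and $\xi$ is $\pi$-Lipschitz. Both $\phi$ and $\phi_0$ are products of univariate factors $u$ satisfying

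$$
u(0)=0,\qquad|u|\le1,\qquad\operatorname{Lip}(u)\le10,\qquad\Big|\int_Iu\Big|\le1\ \text{ for every interval }I. \tag{S7}
$$

The last bound holds because the primitive of $\sin(\pi t/B)\sin(2\pi t)$ that vanishes at $0$ also vanishes at $B$ and is bounded by $\frac14$.

We write $\phi^{\nu,\beta}(x)=\phi(\nu\circ x+\beta)$. The next lemma uses a truncated Riesz product to correlate with many chosen blocks at once, while barely correlating with any other block.

**Lemma L3.** *Let $K$ be sufficiently large in terms of $d$. Let $\tau=2^{-K/8}$, $0<\eta\le1$ and $N\le K^{2d+2}$, and let $\mathcal V$ be a set of at most $K^{2d+2}$ blocks of level at most $K$. Then there are blocks $\phi_1,\dots,\phi_N$ of level $K$ with the following property.*

*Take any $S\subset\{1,\dots,N\}$ with $\eta^2|S|\le K/16$. For $s\in S$, take any $v_s=\pm\phi_s^{\nu_s,\beta_s}$ with $2^{3K}\le|\nu_{s,i}|\le2^{4K}$ for all $i$. Then some probability density $\rho$ on $Q$ satisfies*

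$$
\langle\rho-1,v_s\rangle\ge8^{-d}\eta-6\tau\qquad(s\in S), \tag{S8}
$$

$$
|\langle\rho-1,\phi^{\nu,\beta}\rangle|\le6\tau, \tag{S9}
$$

*the latter for all $\phi\in\mathcal V\cup\{\phi_0\}\cup\{\phi_s:s\notin S\}$, all $|\nu|_\infty\le2^{6K}$ and all $\beta\in\mathbb R^d$.*

*Proof.* For empty $S$ take $\rho=1$, so assume $N\ge1$. Choose the $N2^K$ signs of the new blocks independently and uniformly. First fix $S$, the parameters of the $v_s$, and a test function $v$. The test function is either $1$, some $v_s$, or a function as in (S9). Put

$$
\Psi=\prod_{s\in S}(1+\eta v_s)\ge0,\qquad\Psi'=\min(\Psi,\tau^{-2}),\qquad X=\langle\Psi'-1,v\rangle .
$$

At each point $x$, the values of distinct new blocks are independent and symmetric, with non-random modulus. Therefore $\mathbb E\Psi(x)=1$ and $\mathbb E\Psi(x)^2\le e^{K/16}\le\tau^{-1}$. It follows that

$$
\mathbb E(\Psi-\Psi')(x)\le\tau^2\,\mathbb E\Psi(x)^2\le\tau .
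$$

Let $X_0=\mathbb E\langle\Psi-1,v\rangle$, so that $|\mathbb EX-X_0|\le\tau$. By independence, $X_0=\eta\|v_s\|_{L^2}^2$ if $v=v_s$, and $X_0=0$ otherwise.

Each univariate factor of $v_s^2$ is periodic, has mean at least $\frac14$ over a period, and completes at least one period on $[0,1]$. Its integral over $[0,1]$ is thus at least $\frac18$. Hence $\|v_s\|_{L^2}^2\ge8^{-d}$.

If $v$ involves a new block outside $S$, condition on the signs of that block. The bounds above remain valid. In each $v_s$, the argument of $\xi$ runs through at least one full period. So changing one sign alters the integrand of $X$ on a set of measure at most $2^{1-K}$, and by at most $2\tau^{-2}$. Proposition P2 gives

$$
\mathbb P(|X-X_0|>2\tau)\le2\exp\big(-2^{K/4}/(8N)\big). \tag{S10}
$$

We now make this estimate uniform. There are at most $3^N$ choices of $S$ and the signs $\pm$, and at most $N+|\mathcal V|+2$ types of test function. There are at most $2d(N+1)$ real parameters, each confined, using periodicity, to an interval of length $2^{6K+1}$. Both $X$ and $X_0$ are Lipschitz in each parameter, with constant $20\cdot2^N$. Hence $\exp(K^{C(d)})$ fixed configurations suffice to approximate every value of $X-X_0$ within $\tau$.

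By (S10) and a union bound, for large $K$ there is a choice of blocks for which $|X-X_0|\le3\tau$ in all configurations. The case $v=1$ gives $|\int_Q\Psi'-1|\le3\tau$. So $\rho=\Psi'/\int_Q\Psi'$ satisfies $\|\rho-\Psi'\|_{L^1}\le3\tau$, and (S8) and (S9) follow. ∎

Assume from now on that (3) fails. For $p\ge0$ put

$$
K_p=6^p,\qquad I_p=\{j:1/K_{p+1}<h_j\le1/K_p\}.
$$

There is $H\ge1$ with $|I_p|\le HK_p^{d+1}$ for all $p$. Let $p_0$ be large in terms of $d$ and $H$, and in particular let $K_{p_0}\ge16d$. Until Section S2.4, constants $C$ depend only on $d$ and $H$, and not on $p_0$.

For $p=p_0,p_0+1,\dots$ in turn, apply Lemma L3 with

$$
K=K_p,\qquad N=|I_p|(9K)^d,\qquad\eta=\tfrac14H^{-1/2}K^{-d},
$$

and with $\mathcal V$ the set of all blocks chosen earlier. The size conditions hold because $p_0$ is large. Label the new blocks $\phi_{j,k}$, where $j\in I_p$ and $k\in\mathbb Z^d$ is read modulo $9K$. Define

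$$
\sigma_j(x)=\sum_{k\in\mathbb Z^d}2^{-(k_1+\dots+k_d)/K}\,\phi_{j,k}(2^{k_1}x_1,\dots,2^{k_d}x_d),\qquad j\in I_p. \tag{S11}
$$

We call these the *rough copies* and write $K(j)=K_p$ for $j\in I_p$. For the finitely many remaining $j$, we take $\sigma_j(x)=e^{x_1+\dots+x_d}$, which is smooth and non-degenerate.

For $t\ge0$ we have

$$
\sum_{k\in\mathbb Z}2^{-k/K}\min(1,2^kt)\le C_Kt^{1/K}.
$$

Together with (S7), this shows that (S11) converges absolutely, and the convergence is locally uniform. Changing one variable at a time, it also shows that $\sigma_j$ is $(1/K)$-Hölder, and hence $h_j$-Hölder. Non-degeneracy is checked in Section S2.4.

### S2.3. Rough copies cannot cancel

Let $\mathcal C$ be the operator that subtracts the mean over $[0,1]$ in each variable in turn. It is self-adjoint, it satisfies $\|\mathcal Cf\|\le2^d\|f\|$, and it annihilates every function that is independent of some variable.

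For a network $G=\sum_jc_j\sigma_j(a_j\circ x+b_j)$ of rough copies, put

$$
A_j=c_j\prod_i|a_{j,i}|^{1/K(j)},\qquad\Gamma=\sum_j|A_j| .
$$

Copies with $A_j=0$ are annihilated by $\mathcal C$, and we omit them from the sums below. Then

$$
\mathcal CG=\sum_jA_j\sum_{k\in\mathbb Z^d}\omega_{j,k}\,\mathcal C\phi_{j,k}^{\nu,\beta}, \tag{S12}
$$

where $\nu_i=2^{k_i}a_{j,i}$, $\beta_i=2^{k_i}b_{j,i}$ and $\omega_{j,k}=\prod_i|\nu_i|^{-1/K(j)}$.

Note that $\omega_{j,k}\le\prod_i\max(1,|\nu_i|^{-1/2})$. By (S7), on any cube $R\subset Q$ of side $\ell$,

$$
\omega_{j,k}\Big|\frac1{|R|}\int_R\mathcal C\phi_{j,k}^{\nu,\beta}\Big|\le C\prod_i\min\Big(|\nu_i|^{1/2},\,1,\,\frac1{\ell|\nu_i|}\Big). \tag{S13}
$$

Each factor on the right has sum at most $C\log(2/\ell)$ over $k_i\in\mathbb Z$.

**Lemma L4.** *For large $p_0$, every network $G$ of rough copies satisfies $\Gamma\le C\|\mathcal CG\|$.*

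*Proof.* We zoom in successively, so that at step $p$ a local average of $\mathcal CG$ gains a fixed multiple of $\sum_{j\in I_p}|A_j|$, up to a small error.

Let $\ell_p=2^{-K_p}$ and $Z_p=\sum_{l\ge p}\ell_lU_l$, where the $U_l$ are independent and uniform on $Q$. Put $g_p(x)=\mathbb E\,(\mathcal CG)(x+Z_p)$. Then

$$
g_p(x)=\int_Qg_{p+1}(x+\ell_py)\,dy .
$$

Starting from $z_{p_0}=0$, we choose points $z_{p+1}\in z_p+\ell_pQ$. Since $\sum_p\ell_p\le1$, all evaluations of $\mathcal CG$ take place in $Q$. Given $z_p$ and any probability density $\rho$ on $Q$, a maximizer $z_{p+1}$ of $g_{p+1}$ on $z_p+\ell_pQ$ satisfies

$$
g_{p+1}(z_{p+1})-g_p(z_p)\ \ge\ \langle\rho-1,\ g_{p+1}(z_p+\ell_p\,\cdot)\rangle . \tag{S14}
$$

Write $K=K_p$. Call a term $(j,k)$ of (S12) *resolved* if $2^{-K}\le|\nu_i|\le2^{7K}$ for all $i$. Call it *active* if $j\in I_p$ and $2^{4K}\le|\nu_i|<2^{5K}$ for all $i$.

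Each copy has at most $(9K)^d$ resolved terms. For $j\in I_p$, these terms have distinct indices $k$ modulo $9K$, and so use distinct blocks. Exactly $K^d$ of them are active. The set $S$ of active terms therefore satisfies $\eta^2|S|\le K/16$. We take $\rho$ from Lemma L3, applied to

$$
v_{j,k}(y)=\operatorname{sgn}(A_j)\,\phi_{j,k}^{\nu,\beta}(z_p+\ell_py),\qquad(j,k)\in S .
$$

Now insert (S12) into the right side of (S14). There are three kinds of terms.

*Active terms.* By (S7), dropping $\mathcal C$ changes a block by at most $C2^{-4K}$. Dropping the shift $Z_{p+1}$, whose entries are at most $2^{1-6K}$, changes it by at most $C2^{-K}$. Also $\omega_{j,k}\ge2^{-5d}$. By (S8), for large $p_0$ the active terms of copy $j$ contribute at least

$$
K^d\,2^{-5d}\,(8^{-d}\eta-C\tau)\,|A_j|\ge\kappa|A_j|,\qquad\kappa=2^{-8d-3}H^{-1/2}.
$$

*Other resolved terms.* Expanding $\mathcal C$ and the expectation over $Z_{p+1}$ gives $2^d$ signed averages of functions $\phi_{j,k}^{\nu',\beta'}(y)$ with $|\nu'|_\infty\le2^{6K}$.

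If $K(j)\le K$, then (S9) applies to these functions directly. If $K(j)>K$, the block has $B\ge2^{12K}$, so its factor $\xi$ varies by at most $\pi2^{-6K}$ as $y$ ranges over $Q$. Up to this error, the function is $\phi_0^{\nu',\beta'}$ times a constant of modulus at most one, and (S9) applies again.

In both cases the pairing with $\rho-1$ is at most $C\tau$ in modulus. Since $\omega_{j,k}\le2^{dK/K(j)}\le2^{K/16}$, these terms contribute at most $CK^d2^{-K/16}|A_j|$ in modulus.

*Unresolved terms.* The expectation over $Z_{p+1}$ is a mixture of averages over cubes of side $\ell_{p+1}=2^{-6K}$. Summing (S13) over the unresolved $k$, and using $\|\rho-1\|_{L^1}\le2$, bounds their contribution by $CK^{d-1}2^{-K/2}|A_j|$.

Altogether,

$$
g_{p+1}(z_{p+1})-g_p(z_p)\ge\kappa\sum_{j\in I_p}|A_j|-CK_p^d2^{-K_p/16}\,\Gamma .
$$

We sum from $p_0$ to the last group used by $G$. For large $p_0$, the errors total at most $\kappa\Gamma/2$. Since $|g_p(z_p)|\le\|\mathcal CG\|$, we obtain $2\|\mathcal CG\|\ge\kappa\Gamma/2$. ∎

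This bound on the weights limits how strongly a network can correlate with a function whose spectrum is spread out.

**Lemma L5.** *For large $p_0$, there is $f_0\in C(Q)$ that vanishes on $\partial Q$ and satisfies $\|f_0\|=1$, $\|f_0\|_{L^2}^2=2^{-d}$ and $\mathcal Cf_0=f_0$, such that every network $G$ of rough copies obeys*

$$
|\langle f_0,G\rangle|\le4^{-d-1}\|\mathcal CG\| .
$$

*Proof.* With the signs of Proposition P3, let $\chi(t)=\zeta_{\lfloor nt\rfloor}\sin(2\pi nt)$, with $\chi(1)=0$, and put $f_0(x)=\prod_i\chi(x_i)$. Only the final inequality needs proof.

Let $u$ be a factor of a block, and put $Y=|\int_0^1\chi(t)u(\nu t+\beta)\,dt|$. We have three bounds.

- Since $\chi$ has mean zero on each interval $[l/n,(l+1)/n]$, we have $Y\le10|\nu|/n$.
- Integration by parts and (S7) give $Y\le4n/|\nu|$.
- Suppose $|\nu|\le n^2$ and $2^{2K_{p_0}}\ge n^3$. Then $u(\nu t+\beta)$ is within $\pi/n$ on $[0,1]$ of a sinusoid of amplitude at most one. By Proposition P3, the Fourier transform of $\chi$ is bounded by $\sqrt{2/n}$. Hence $Y\le Cn^{-1/2}$.

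Use the first bound for $|\nu|<1$, the third for $1\le|\nu|\le n^2$, and the second for $|\nu|>n^2$. Summing (S12) gives

$$
|\langle f_0,G\rangle|=|\langle f_0,\mathcal CG\rangle|\le(Cn^{-1/2}\log n)^d\,\Gamma .
$$

The constant in Lemma L4 does not depend on $p_0$. We may therefore first choose $n$ large enough to obtain the claim, and then choose $p_0$ with $2^{2K_{p_0}}\ge n^3$. ∎

### S2.4. Proof of Theorem T2

Fix $p_0$ as required above. Constants may now depend on it, but not on the network under consideration.

*The rough copies are non-degenerate.* Lemma L4, applied to a single copy, shows that $\sigma_j\not\equiv0$. By (S11), multiplying any one variable by $2^{9K(j)}$ multiplies $\sigma_j$ by $2^9$. No non-zero univariate polynomial has this property.

Suppose that $\partial^\alpha\sigma_j\equiv0$. Any finite difference of $\sigma_j$ of order $(0,\alpha_2,\dots,\alpha_d)$ is then a polynomial in $x_1$ with the scaling property, and so it vanishes. Thus $\alpha_1$ may be replaced by $0$. Repeating this in each variable gives $\sigma_j\equiv0$, a contradiction.

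*The exponential copies vary slowly.* Write an arbitrary network as $F=E+G$, where $G$ uses the rough copies and $E$ uses the others. Put $D=\|F\|+\Gamma$. The function $\mathcal CE$ is a sum of a bounded number of real exponentials. So is its average $E_s(x)$ over the cube $x+2^{-s}Q$, for $s\ge3$.

From $\mathcal CE=\mathcal CF-\mathcal CG$ and (S13), we get $|E_s|\le Cs^dD$ on $[0,\frac78]^d$. Proposition P4, applied along coordinate lines, gives $|\nabla E_s|\le Cs^dD$ on $[\frac18,\frac34]^d$.

Averaging operators commute, so we may compare both $E_s$ and $E_{s+1}$ with the twice-averaged function. This yields

$$
|E_{s+1}-E_s|\le C2^{-s}s^dD\qquad\text{on }[\tfrac18,\tfrac58]^d .
$$

Summing over $s$ shows that $|\mathcal CE|\le CD$ there. A second use of Proposition P4 gives $|\nabla\mathcal CE|\le CD$ on $[\frac14,\frac12]^d$.

*The system is not universal.* Let $R=[\frac14,\frac14+\lambda]^d$ with $\lambda\le\frac14$. The difference $E-\mathcal CE$ is a sum of functions that each omit a variable. Hence

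$$
\|\mathcal C(E^R)\|=\|\mathcal C((\mathcal CE)^R)\|\le C\lambda D .
$$

The function $G^R$ is again a network of rough copies. Its weights are $\lambda^{d/K(j)}A_j$, whose moduli sum to at least $\lambda^{1/2}\Gamma$. Lemma L4 gives

$$
\lambda^{1/2}\Gamma\le C\|\mathcal C(G^R)\|\le C(\|F\|+\lambda D).
$$

For small $\lambda$ this implies $\lambda^{1/2}D\le C\|F\|$. We can therefore fix $\lambda$, independently of $F$, so that $\|\mathcal C(E^R)\|\le2^{-d-3}\|F\|$. By Lemma L5,

$$
|\langle f_0,F^R\rangle|\le4^{-d-1}\big(2^d\|F\|+\|\mathcal C(E^R)\|\big)+\|\mathcal C(E^R)\|\le2^{-d-1}\|F\| .
$$

This inequality passes to uniform limits of networks. Now let $f$ be the continuous function that vanishes outside $R$ and satisfies $f^R=f_0$. Then $\|f\|=1$ and $\langle f_0,f^R\rangle=2^{-d}$, so $f$ is not such a limit. This proves (iii) ⇒ (i). ∎

## S3. Free-space optical system with imperfect pixels

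In the system of ref. 3, with decoupled copies and complex weights, copy $j$ has the phase response

$$
\sigma(\varphi;\mathbf S_j)=\mathrm r_{\mathrm m}\,\mathbf e^{\mathrm T}\big(I-\mathrm r_{\mathrm m}\mathbf T(\varphi)\mathbf S_j\mathbf T(\varphi)\big)^{-1}\mathbf e .
$$

Here $\mathbf T(\varphi)=\operatorname{diag}(e^{i\varphi_1},\dots,e^{i\varphi_d})$, $\mathbf e=(1,\dots,1)^{\mathrm T}$, $0<|\mathrm r_{\mathrm m}|<1$, and $\mathbf S_j$ is symmetric and unitary. This function is bounded and real-analytic in $\varphi$. By Section S3.3 of ref. 3, it is non-degenerate for $\mathbf S_j=\exp(i\mathbf B)$ with Lebesgue-almost every real symmetric $\mathbf B$.

**Theorem T3.** *Let each $\sigma(\,\cdot\,;\mathbf S_j)$ be non-degenerate. Let $\varphi_{j,i}:\mathbb R\to\mathbb R$ be non-constant $h_j$-Hölder functions, where $(h_j)$ satisfies (3). Then the encoding functions*

$$
\sigma_j(x)=\sigma\big(\varphi_{j,1}(x_1),\dots,\varphi_{j,d}(x_d);\mathbf S_j\big)
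$$

*form a robustly universal system.*

*Proof.* Each $\sigma_j$ is bounded and $h_j$-Hölder. By Theorem T1 and Remark R2, it suffices to show that it is non-degenerate.

Suppose $\partial^\alpha\sigma_j\equiv0$. Any finite difference of order $(0,\alpha_2,\dots,\alpha_d)$ is then a bounded polynomial in $x_1$, and hence constant in $x_1$. So $\alpha_1$ may be replaced by $1$, and likewise for the other entries.

Thus all differences of $\sigma_j$ of order $(1,\dots,1)$ vanish. The same is then true of $\sigma(\,\cdot\,;\mathbf S_j)$ on the box $\prod_i\varphi_{j,i}(\mathbb R)$, which has non-empty interior. By analyticity, $\partial_1\cdots\partial_d\,\sigma(\,\cdot\,;\mathbf S_j)\equiv0$, contrary to the assumption. ∎
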